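\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Sig}[1]{\Sigma^p_{#1}}
\newcommand{\Pip}[1]{\Pi^p_{#1}}
\newcommand{\Del}[1]{\Delta^p_{#1}}
\newcommand{\The}[1]{\Theta^p_{#1}}
\newcommand{\LP}{{\rm L}^p_2}
\newcommand{\C}{{\rm C}}
\newcommand{\nuc}{\mbox{$\parallel\!\leadsto$}}

\title{Complexity and Compilability of Abduction\\
under Size-Based and Total Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liberatore and Schaerf proved that the hardness of abduction survives
preprocessing whenever explanations are ranked by a meaningful and
irredundant ordering. We ask what these orderings are, and how hard they
make abduction. We study two families of them, assuming that comparisons
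take polynomial time.

The size-based orderings, which range from set containment to
cardinality, correspond exactly to the superadditive functions. Except for
containment, their relevance problem is $\The3$-complete if the function
becomes infinite, and $\Sig3$-complete if each value is polynomially
bounded in the previous one. In the remaining case it is intermediate,
under a subexponential-time assumption. For Horn theories all classes are
one level lower.

The total orderings are universal: every linear order embeds in one of
them. As a consequence, the languages that reduce to Horn relevance under
some total ordering are exactly those of the class $\LP$ of Korten and
Pitassi. With preprocessing, every total ordering meets the upper bound
known for numerical weights.
\end{abstract}

\tableofcontents

\section{Introduction}

Abduction looks for the causes of what has been observed. An observation
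usually has many explanations, and an ordering is used to select the
plausible ones. The most common choices are set containment and
cardinality. Other choices arise in very simple situations.

\begin{example}
\label{ex}
Three machines cannot be reached ($m_1,m_2,m_3$). A machine is unreachable
if it has crashed ($a_1,a_2,a_3$), or if both switches of the network are
broken ($s_1,s_2$):
\[
T=\{a_j\rightarrow m_j,\ s_1\wedge s_2\rightarrow m_j \mid j=1,2,3\}.
\]
Containment keeps both $\{s_1,s_2\}$ and $\{a_1,a_2,a_3\}$, while
cardinality keeps only the first. Suppose that each fault has a penalty,
known only to lie between $1$ and $2$. It is then reasonable to prefer $A$
to $B$ when $A$ costs no more than $B$ whatever the penalties are, that
is, when $2|A\setminus B|\le|B\setminus A|$. This ordering keeps both
explanations. With four unreachable machines, it would blame the switches.
\end{example}

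Eiter and Gottlob~\cite{EG} determined the complexity of abduction for
five orderings: containment, cardinality, their prioritized versions, and
penalization by weights. Liberatore and Schaerf~\cite{LS} asked whether
preprocessing the theory lowers this complexity. They isolated two
properties of an ordering, being \emph{meaningful} and being
\emph{irredundant}, and proved that under them every hardness result
carries over to the setting with preprocessing. As they point out, their
theorem does not tell what the complexity for such an ordering is.

In this paper we ask which orderings the two properties allow, and which
complexities result. We consider two families, always assuming that two
sets can be compared in polynomial time.

The first family consists of the \emph{size-based} orderings, in which a
comparison of disjoint sets is a comparison of their sizes. We prove that
each of them is described by a superadditive function, and that the growth
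of this function determines the complexity (Theorems~\ref{radius}
and~\ref{classification}; one of the three cases is conditional).
Containment and cardinality are the two ends of the family, and deciding
whether a hypothesis is relevant is $\Sig2$-complete for the first and
$\The3$-complete for the second~\cite{EG}. The ordering of
Example~\ref{ex} lies between them, but for it the problem is
$\Sig3$-complete. The same holds for any positive uncertainty on the
penalties. Before, this level was reached in~\cite{EG} by means of
priorities. A related effect of interval costs is known in robust
optimization~\cite{DW}.

The second family consists of the \emph{total} orderings. These are de
Finetti's comparative probability orders with no null atoms; those without
ties are also called Boolean term orders~\cite{Mac}. Kraft, Pratt, and
Seidenberg~\cite{KPS} showed that they need not be given by weights. We
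prove that they can simulate any linear order, efficiently, even if
cancellation laws up to any fixed length are imposed
(Theorem~\ref{embedding}). It follows that Horn abduction under total
orderings captures exactly the class $\LP$, which Korten and
Pitassi~\cite{KP} introduced in the study of circuit lower bounds
(Theorem~\ref{capture}). Extending the $\Del2$ upper bound from weights to
all total orderings would therefore prove that ${\rm E}^{\rm NP}$ needs
circuits of exponential size. With preprocessing, the bound does extend
(Theorem~\ref{compile}).

\section{Preliminaries}

An instance of abduction is a triple $\langle H,M,T\rangle$, where $H$
(the hypotheses) and $M$ (the manifestations) are finite sets of variables
and $T$ is a set of clauses. An \emph{explanation} is a set $A\subseteq H$
such that $A\cup T$ is consistent and entails $M$. Hypotheses are taken
from a fixed list $h_1,h_2,\ldots$, whose indices are written in unary.

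Let $\preceq$ be a reflexive and transitive relation on the finite sets of
hypotheses. We write $A\prec B$ if $A\preceq B$ and not $B\preceq A$. The
two properties of~\cite{LS} are the following.

\begin{description}
\item[Meaningful:] if $h\notin A\cup B$, then $A\preceq B$ if and only if
$A\cup\{h\}\preceq B\cup\{h\}$.
\item[Irredundant:] $A\subsetneq B$ implies $A\prec B$.
\end{description}

From now on, \emph{ordering} means a reflexive, transitive, meaningful,
and irredundant relation. In particular, $A\preceq B$ is equivalent to
$A\setminus B\preceq B\setminus A$.

\begin{definition}
An ordering is:
\begin{itemize}
\item \emph{polynomial} if $A\preceq B$ is decidable in polynomial time;
\item \emph{total} if $A\preceq B$ or $B\preceq A$ holds for all $A$ and
$B$;
\item \emph{size-based} if, whenever $A\preceq B$ for disjoint $A$ and
$B$, we have $A'\preceq B'$ for all sets with $|A'|=|A|$ and $|B'|=|B|$.
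\end{itemize}
\end{definition}

The ordering is fixed, and is not part of the instance. An explanation $B$
is \emph{minimal} if no explanation $A$ satisfies $A\prec B$. We consider
three problems.

\begin{description}
\item[Verification:] is a given set a minimal explanation?
\item[Relevance:] is a given hypothesis in some minimal explanation?
\item[Necessity:] is it true that explanations exist and that a given
hypothesis is in all the minimal ones?
\end{description}

\section{Complexity and Compilability}

We use the classes of the polynomial hierarchy, with $\Del1={\rm P}$. The
class $\The{i+1}$, also written $\Del{i+1}[\log n]$, is polynomial time
with logarithmically many queries to a $\Sig i$ oracle. Reductions between
languages are polynomial-time and many-one.

Horn and general theories are treated together: \emph{throughout, $i=1$
for Horn theories and $i=2$ for general theories}. Being an explanation is
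then a $\Del i$ property. Hence, for every polynomial ordering,
verification is in $\Pip i$, relevance is in $\Sig{i+1}$, and necessity is
in $\Pip{i+1}$.

Preprocessing is formalized as in~\cite{CDLS}. An instance is a pair
$\langle x,y\rangle$. For us, the fixed part $x$ consists of $H$ and $T$,
and the varying part $y$ of $M$ and the set or hypothesis being asked
about. A problem $S$ is in $\nuc\C$ if there are $S'\in\C$ and a function
$f$, with output size polynomial in $|x|+|y|$, such that
\[
\langle x,y\rangle\in S \quad\mbox{iff}\quad
\langle f(x,|y|),y\rangle\in S'.
\]
Hardness for $\nuc\C$ refers to reductions of the form
$\langle x,y\rangle\mapsto\langle f_1(x,|y|),g(f_2(x,|y|),y)\rangle$,
where $f_1$ and $f_2$ have polynomial output size and $g$ runs in
polynomial time.

We need two consequences of the definitions. First, a problem in
$\C/{\rm poly}$ is in $\nuc\C$. Second, $S$ is $\nuc\C$-hard if every
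language in $\C$ has a reduction to $S$ whose fixed part depends only on
the input length. Indeed, the length of $\langle f(x,|y|),y\rangle$ is
determined by $x$ and $|y|$.

\begin{definition}[\cite{KP}; see also \cite{HV}]
A language $L$ is in $\LP$ if there are a polynomial $p$ and, for every
string $x$, a linear order $<_x$ on $\{0,1\}^{p(|x|)}$, such that
$u<_x v$ is decidable in polynomial time from $x,u,v$, and $x\in L$ if and
only if the least element of $<_x$ begins with $1$.
\end{definition}

The strings can be lengthened by appending bits that only break ties.
Therefore $p$ can be increased at will, and $\LP$ is closed under
reductions. Korten and Pitassi prove that
${\rm MA}\subseteq\LP\subseteq{\rm S}^p_2$, and that the $2^{O(n)}$-time
analogue of $\LP$ contains a language requiring circuits of size
$\Omega(2^n/n)$.

\section{Complexity of Abduction: General Results}

In this section we prove the lower bounds that are common to the two
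families.

\subsection{The Method}

Since little is known about the ordering, we need full control over the
set of explanations. A \emph{test} is a Boolean circuit if $i=1$, and a
circuit with some additional, universally quantified inputs if $i=2$. A
$\Sig i$ sentence thus has the form $\exists w\,\psi(w)$, where $\psi$ is
a test. The next lemma turns tests into theories, using Berkowitz's way of
removing negations on sets of a fixed size~\cite{Ber}.

\begin{lemma}
\label{realize}
Let $G$ be a set of hypotheses and $p_1,\ldots,p_q$ further hypotheses.
For each $t$, let $j_t\le|G|$ be a number and $\psi_t$ a test on the
subsets of $G$. One can build in polynomial time an instance, Horn if
$i=1$, whose explanations are exactly the sets $\{p_t\}\cup S$ such that
$S\subseteq G$, $|S|=j_t$, and $S$ passes $\psi_t$.
\end{lemma}

\begin{proof}
Let $\theta_j(X)$ be a monotone circuit of polynomial size telling that at
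least $j$ variables of $X$ are true. In $\psi_t$, push the negations to
the inputs. Replace $\neg g$, for $g\in G$, by
$\theta_{j_t}(G\setminus\{g\})$, which has the same value on sets of size
$j_t$. Replace the negation of each quantified input $y$ by a new variable
$y'$. Call the resulting monotone circuit $\psi'_t$, and let $m$ be the
output gate of
\[
\bigvee_t\bigl(p_t\wedge\theta_{j_t}(G)\wedge\psi'_t\bigr).
\]
Take $H=G\cup\{p_1,\ldots,p_q\}$ and $M=\{m\}$. The theory $T$ has a
variable for each gate of this circuit and of the circuits
$\theta_{j_t+1}(G)$, with the definite clauses that derive a gate from its
inputs. It also contains $\neg p_t\vee\neg p_{t'}$ for $t\ne t'$, the
clauses $\neg p_t\vee\neg\theta_{j_t+1}(G)$, and $y\vee y'$ for each
quantified input. Only the last ones are not Horn.

Let $A\subseteq H$. If $A$ contains two of the $p_t$, or contains $p_t$
and more than $j_t$ elements of $G$, it is inconsistent with $T$.
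Otherwise, choose one variable from each pair $y,y'$ and evaluate the
gates. This gives a model of $A\cup T$, and every model of $A\cup T$
contains one of these. Thus $A\cup T\models m$ if and only if the output
is true for all choices, which is the stated condition.
\end{proof}

All hardness results obtained from this lemma also hold with
preprocessing, by the device of~\cite{LS}. In our reductions, the
hypotheses and the numbers $j_t$ depend only on the length of the input,
and the tests can be taken to be fixed circuits that read the input as an
extra argument. For the $j$-th input bit and its negation, use two new
hypotheses $c_j$ and $d_j$. Add $\neg c_j\vee\neg d_j$ to $T$, and add to
$M$ whichever of the two is true of the input. All explanations then gain
the same hypotheses, which we also add to the set to be verified, if there
is one. No comparison changes, because the ordering is meaningful. Now $H$
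and $T$ depend only on the input length.

For $w\in\{0,1\}^\ell$, we denote by $[w]$ the set that takes one
hypothesis from each of $\ell$ reserved pairs, according to the bits of
$w$.

\subsection{Verification, Relevance, and Necessity}

\begin{theorem}
\label{lower}
Let $\preceq$ be a polynomial ordering that is total, or size-based and
different from $\subseteq$. Verification is $\Pip i$-complete and
$\nuc\Pip i$-complete. Relevance and necessity are $\The{i+1}$-hard and
$\nuc\The{i+1}$-hard.
\end{theorem}

\begin{proof}
We first show that there is a constant $e\ge1$ for which we can find any
required numbers of \emph{light} and \emph{heavy} hypotheses, such that
$\{a\}\preceq Z$ for every light $a$ and every set $Z$ of $e$ heavy ones.
If the ordering is total, sort $\{h_1\},\ldots,\{h_N\}$, call the last
ones heavy, and take $e=1$. In the other case there are disjoint sets
$A_0\ne\emptyset$ and $B_0$ with $A_0\preceq B_0$. Then
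$\{a\}\preceq B_0$ for $a\in A_0$. As the ordering is size-based,
$e=|B_0|$ works for any choice of hypotheses.

Consider $\Sig i$ sentences
$\varphi_t=\exists w\in\{0,1\}^\ell\,\psi_t(w)$ and bits $b_t$, for
$t=1,\ldots,q$. Let $D=e(\ell+2)+1$. By Lemma~\ref{realize}, there is an
instance whose explanations are the sets
\[
X_{t,w}=\{p_t,o_{b_t}\}\cup[w]\cup\{z_1,\ldots,z_{tD}\}
\qquad\mbox{such that $\psi_t(w)$ holds.}
\]
We choose the $z_j$ heavy and all other hypotheses light.

Let $A=X_{t,w}$ and $B=X_{t',w'}$ with $t<t'$. The set $A\setminus B$
consists of at most $\ell+2$ light hypotheses, and $B\setminus A$ contains
at least $D$ heavy ones. Starting from $A$, replace the elements of
$A\setminus B$, one at a time, by $e$ unused heavy elements of
$B\setminus A$. Each step goes up in $\preceq$, and the last set is a
proper subset of $B$. Hence $A\prec B$. The index $t$ of a minimal
explanation is therefore that of the first true sentence.

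For verification, take $q=2$ and let $\psi_2$ accept only $0^\ell$. The
set $X_{2,0^\ell}$ is minimal if and only if $\varphi_1$ is false.

For the other two problems we use Krentel's argument~\cite{Kre}. Take a
machine making a fixed number $O(\log n)$ of queries to a $\Sig i$ oracle.
List the possible sequences of answers in lexicographic order, with
``yes'' before ``no''. Let $\varphi_t$ be the conjunction of the queries
answered ``yes'' along the $t$-th sequence, and let $b_t$ be the resulting
output. The sentence of the correct sequence is true. An earlier sequence
first departs from it by a wrong ``yes'', so its sentence is false. Thus
$o_1$ is in all minimal explanations if the machine accepts, and in none
if it rejects.
\end{proof}

\section{Complexity of Abduction: Size-Based Orderings}

We first describe the orderings of this family, and then classify them.

\subsection{The Radius of an Ordering}

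A size-based ordering is determined by the answers to one question: how
many new hypotheses are we willing to introduce in order to shorten an
explanation by $d$? A function
$r:\mathbb N\to\mathbb N\cup\{\infty\}$ is \emph{superadditive} if
$r(d+d')\ge r(d)+r(d')$ for all $d,d'\ge0$.

\begin{theorem}
\label{radius}
The size-based orderings are in one-to-one correspondence with the
superadditive functions $r$, by
\[
A\preceq B\quad\mbox{iff}\quad
|A|\le|B| \mbox{ and } |A\setminus B|\le r(|B|-|A|).
\]
\end{theorem}

\begin{proof}
Given $r$, the relation is transitive because
$|A\setminus C|\le|A\setminus B|+|B\setminus C|$. It is clearly reflexive,
meaningful, and irredundant. It is size-based because, for given sizes,
$|A\setminus B|$ is largest when the sets are disjoint.

Conversely, let $\preceq$ be size-based. Whether $A\preceq B$ depends only
on the pair $(|A\setminus B|,|B\setminus A|)$. Let $R$ be the set of pairs
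for which it holds. If $(a,b)\in R$ and $a,b\ge1$, then two sets of sizes
$a$ and $b$ with one common element show that $(a-1,b-1)\in R$. If $a>b$,
repeating this step would give $(a-b,0)\in R$, against irredundancy. So
all pairs of $R$ have the form $(a,a+d)$ with $d\ge0$. For each $d$, the
values of $a$ form an initial segment of $\mathbb N$ containing $0$. The
only possible choice for $r(d)$ is its supremum.

To prove superadditivity, let $a\le r(d)$ and $a'\le r(d')$ be integers.
Take pairwise disjoint sets $A,B,A',B'$ of sizes $a,a+d,a',a'+d'$. Then
$A\cup A'\preceq B\cup A'\preceq B\cup B'$, so $a+a'\le r(d+d')$.
\end{proof}

We call $r$ the \emph{radius} of the ordering. Containment has radius $0$,
cardinality has radius $\infty$, and the ordering of Example~\ref{ex} has
$r(d)=d$. We will use the following facts.

\begin{itemize}
\item The radius is nondecreasing, and $r(0)$ is $0$ or $\infty$.
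\item $A\prec B$ holds if and only if $A\preceq B$ and $|A|<|B|$.
\item If $r$ is not identically zero, fix $d_0\ge1$ with $r(d_0)\ge1$.
Then $r(d)\ge\lfloor d/d_0\rfloor$ for all $d$.
\item If the ordering is polynomial, $\min(r(d),N)$ is computable in time
polynomial in $d+N$.
\end{itemize}

\subsection{Relevance and Necessity}

When the radius jumps from a small value to a very large one, minimality
splits into a condition on size and a local condition.

\begin{lemma}
\label{local}
Let $c\ge1$ satisfy $r(c)\ge|H|$, and let $s$ be the least size of an
explanation. An explanation $B$ is minimal if and only if $|B|<s+c$ and no
set $A\prec B$ with $|B|-|A|<c$ is an explanation. There are no such sets
if $c=1$, and at most $(|H|+1)^{2r(c-1)+c}$ such subsets of $H$ otherwise.
\end{lemma}

\begin{proof}
If $|B|\ge s+c$, every explanation of size $s$ is strictly preferred to
$B$. If $|B|<s+c$, every explanation $A$ has $|B|-|A|<c$. This proves the
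equivalence. A set as in the statement has $1\le|B|-|A|\le c-1$, and it
differs from $B$ in $2|A\setminus B|+|B|-|A|\le 2r(c-1)+c$ hypotheses.
\end{proof}

On the other hand, a large finite value of the radius can be used to
encode one more quantifier.

\begin{lemma}
\label{gadget}
Let $F=\exists x\,\forall w\,\neg\psi(x,w)$, where $\psi$ is a test and
$x,w\in\{0,1\}^\ell$. Given $d$ and $\rho=r(d)$ with $\ell<\rho<\infty$,
one can build, in time polynomial in $|F|+d+\rho$, an instance in which
$p_1$ is relevant if and only if $F$ is true, and $p_2$ is necessary if
and only if $F$ is false.
\end{lemma}

\begin{proof}
Note that $d\ge1$. Encode $x$ and $w$ on disjoint sets of hypotheses, as
$[x]$ and $[w]'$. Let $Z$ and $Z'$ be disjoint sets of new hypotheses, of
sizes $\rho+d-1$ and $\rho-\ell-1$. By Lemma~\ref{realize}, there is an
instance whose explanations are
\[
\begin{array}{rcll}
B_x&=&\{p_1\}\cup[x]\cup Z&\mbox{for all $x$,}\\
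A_{x,w}&=&\{p_2\}\cup[x]\cup[w]'\cup Z'&
\mbox{for all $x,w$ such that $\psi(x,w)$ holds.}
\end{array}
\]
Their sizes are $\ell+\rho+d$ and $\ell+\rho$. Only an explanation of the
second kind can therefore be strictly preferred to $B_x$. The size of
$A_{x',w}\setminus B_x$ is $\rho$ plus the Hamming distance between $x$
and $x'$. Hence $A_{x',w}\prec B_x$ if and only if $x'=x$, and $B_x$ is
minimal if and only if $\forall w\,\neg\psi(x,w)$. Both claims follow.
\end{proof}

We call a radius \emph{tame} if it is finite everywhere and, for some
constant $c$, we have $r(d+1)\le(r(d)+2)^c$ for all $d$. We say that
$\Sig{i+1}$ is \emph{infinitely often easy} if, for each of its languages
and each $\varepsilon>0$, some deterministic machine with a $\Sig i$
oracle runs in time $O(2^{n^\varepsilon})$ and is correct on all inputs of
infinitely many lengths $n$.

\begin{theorem}
\label{classification}
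Let $\preceq$ be a polynomial size-based ordering different from
$\subseteq$, and let $r$ be its radius.
\begin{enumerate}
\item If $r$ takes the value $\infty$, relevance and necessity are
$\The{i+1}$-complete.
\item If $r$ is tame, relevance is $\Sig{i+1}$-complete and necessity is
$\Pip{i+1}$-complete.
\item Otherwise, relevance is $\The{i+1}$-hard and in $\Sig{i+1}$. It is
neither in $\Del{i+1}$ nor $\Sig{i+1}$-hard, unless $\Sig{i+1}$ is
infinitely often easy.
\end{enumerate}
In the first two cases, the problems are also complete for the
corresponding classes $\nuc\C$.
\end{theorem}

\begin{proof}
Hardness for $\The{i+1}$ and $\nuc\The{i+1}$ is given by
Theorem~\ref{lower}.

\emph{Case 1.} Let $c$ be the least positive integer with $r(c)=\infty$.
With logarithmically many $\Sig i$ queries, decide whether explanations
exist and find their least size $s$. By Lemma~\ref{local}, once $s$ is
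known, minimality is decided by polynomially many $\Del i$ checks. One
more $\Sig i$ query tells whether some minimal explanation contains, or
omits, the given hypothesis.

\emph{Case 2.} Every language in $\Sig{i+1}$ reduces to sentences as in
Lemma~\ref{gadget}, with $\ell$ depending only on the input length. Let
$d$ be least with $r(d)>\ell$. Then $d\le d_0(\ell+1)$. Since
$r(d-1)\le\ell$, tameness gives $r(d)\le(\ell+2)^c$. The instance of
Lemma~\ref{gadget} is therefore built in polynomial time.

\emph{Case 3.} Here $r$ is finite, unbounded, and not tame. Let
$L\in\Sig{i+1}$ and $\varepsilon>0$.

Suppose that relevance is in $\Del{i+1}$. For some integer $a\ge1$, the
inputs of length $n$ translate into sentences with $\ell=n^a$. Every value
$r(d)\ge2$ satisfies $n^a<r(d)\le(n+1)^a$ for some $n$, and infinitely
many lengths $n$ arise in this way. On these lengths the reduction of
Case~2 takes polynomial time, so $L$ is decided in polynomial time with a
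$\Sig i$ oracle.

Suppose instead that $L$ reduces to relevance, with $|H|\le n^a$ on inputs
of length $n\ge2$. Fix an integer $b>1/\varepsilon$. Infinitely many $d$
satisfy $r(d+1)>(r(d)+2)^{ab}$, since finitely many exceptions could be
absorbed in the constant of tameness. For such a $d$, consider the length
$n=(r(d)+2)^b$. The least $c\ge1$ with $r(c)\ge n^a$ is at most $d+1$.
Thus $r(c-1)<n^{1/b}$ and $c\le d_0(r(c-1)+1)=O(n^{1/b})$. Run the
algorithm of Case~1 with this $c$, which is computable from $n$. By
Lemma~\ref{local}, minimality now takes $2^{O(n^{1/b}\log n)}$ checks.
After padding to that length, the last question is again a $\Sig i$ query.
The total time is $O(2^{n^\varepsilon})$.

In both arguments, the machine is stopped by a clock on the other lengths.
\end{proof}

With $r(0)=0$, the radius $2^{2^d}$ is still tame, while $2^{2^{d^2}}$
falls in the third case. If penalties are only known to lie in
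$[1,1+\delta]$, then $A$ surely costs no more than $B$ exactly when
$(1+\delta)|A\setminus B|\le|B\setminus A|$. The radius of this ordering
is $\lfloor d/\delta\rfloor$, which is tame.

\begin{corollary}
For every rational $\delta>0$, relevance under the ordering
$(1+\delta)|A\setminus B|\le|B\setminus A|$ is $\Sig3$-complete and
$\nuc\Sig3$-complete. For Horn theories it is $\Sig2$-complete and
$\nuc\Sig2$-complete.
\end{corollary}

\section{Complexity of Abduction: Total Orderings}

For weights, a minimal explanation is found by binary search on its cost,
and relevance is in $\Del{i+1}$. A total ordering offers no cost to search
on. We show that preprocessing makes up for this, and then that total
orderings can be very far from weights.

\subsection{Compilability}

The following proof is the usual randomized search for the minimum of an
order; compare Cai~\cite{Cai} and Hirsch and Volkovich~\cite{HV}. It uses
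the theorem of Bellare, Goldreich, and Petrank~\cite{BGP}: with an NP
oracle, one can draw a uniformly random witness of a satisfiable
polynomial-time predicate in expected polynomial time. Their proof
relativizes.

\begin{theorem}
\label{compile}
For every polynomial total ordering, relevance and necessity are in
${\rm ZPP}^{\Sig i}$ and in $\nuc\Del{i+1}$.
\end{theorem}

\begin{proof}
Use the oracle to find an explanation $B$, and reject if there is none. As
long as some explanation is strictly preferred to $B$, replace $B$ by a
uniformly random such explanation. If there are $N$ of them, the $j$-th in
the ordering has at most $j-1$ explanations strictly preferred to it. Each
step thus halves $N$ with probability at least $1/2$, and the expected
number of steps is $O(|H|)$.

At the end, the minimal explanations are the explanations $A\preceq B$,
and one more query solves either problem. By Adleman's
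argument~\cite{Adl}, a single random string of polynomial length works for
all inputs of a given length. The problems are therefore in
$\Del{i+1}/{\rm poly}$.
\end{proof}

In particular, relevance is in $\Pip{i+1}$. No polynomial total ordering
is as hard as that of Example~\ref{ex}, unless the hierarchy collapses.

\subsection{Embedding Arbitrary Orders}

Let $\chi_A$ be the characteristic vector of $A$. An ordering is
\emph{$K$-cancellative} if no list of at most $K$ comparisons
$A_t\preceq B_t$, at least one of them strict, satisfies
$\sum_t c_t(\chi_{B_t}-\chi_{A_t})=0$ with positive coefficients $c_t$. On
a finite set of hypotheses, a total ordering is given by weights if and
only if it is $K$-cancellative for every $K$~\cite{KPS,Sco}.

We want to encode strings as sets in such a way that any order on the
strings extends to an ordering. The difficulty is that a comparison of two
sets also decides all comparisons with the same difference, and these
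interact through transitivity. We use an encoding in which the difference
of two codewords reveals both, and the differences span no other vector
with entries in $\{-1,0,1\}$. The coordinates are those of the
Sherali--Adams lifting~\cite{SA}, extended from conjunctions to all
functions of few variables.

Fix $K\ge3$ and let $k\ge2K$. Let $\Phi_k$ be the set of Boolean functions
on $\{0,1\}^k$ that depend on at most $2K$ coordinates. Its size is
polynomial in $k$. We identify $\Phi_{2K},\Phi_{2K+1},\ldots$ with
consecutive blocks of the list of hypotheses. For $u\in\{0,1\}^k$, let
\[
E(u)=\{f\in\Phi_k\mid f(u)=1\},\qquad e(u)=\chi_{E(u)}.
\]
Since $E(u)$ contains exactly one of $f$ and $1-f$, its size is
$|\Phi_k|/2$.

\begin{lemma}
\label{independent}
For at most $2K$ distinct strings $u$, the vectors $e(u)$ are linearly
independent.
\end{lemma}

\begin{proof}
For each of the strings, some conjunction of fewer than $2K$ literals is
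true on it and false on the others.
\end{proof}

For $\mu:\{0,1\}^k\to\mathbb Q$, write $\mu(f)=\sum_u\mu(u)f(u)$. Let $W$
be the space of the vectors $(\mu(f))_{f\in\Phi_k}$ with
$\sum_u\mu(u)=0$. It is the span of the differences $e(u)-e(v)$. We denote
by $\delta_a$ the unit mass at a point $a$.

\begin{lemma}
\label{rigid}
Every nonzero $z\in W$ with entries in $\{-1,0,1\}$ equals $e(u)-e(v)$ for
exactly one pair $(u,v)$. This pair is computable from $z$ in polynomial
time.
\end{lemma}

\begin{proof}
Let $z$ come from $\mu$. For a set $J$ of at most $2K$ coordinates, let
$\mu_J$ be the marginal of $\mu$ on $\{0,1\}^J$. The mass of any subset of
$\{0,1\}^J$ is an entry of $z$. So each point has mass $-1$, $0$, or $1$,
and no two points have the same nonzero mass. As the total mass is zero,
either $\mu_J=0$ or $\mu_J=\delta_{a_J}-\delta_{b_J}$ with $a_J\ne b_J$.

Call a coordinate $j$ \emph{active} if $\mu_{\{j\}}\ne0$. Taking marginals
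shows that $\mu_J\ne0$ if and only if $J$ contains an active coordinate.
It also shows that, if $J$ contains an active coordinate and
$J\subseteq J'$, then $a_J$ and $b_J$ are the restrictions of $a_{J'}$ and
$b_{J'}$.

Since $z\ne0$, some coordinate $s$ is active. For each $j$, let $u_j$ and
$v_j$ be the values at $j$ of $a_{\{s,j\}}$ and $b_{\{s,j\}}$. These can
be read from $z$. We claim that $\mu_J=\delta_{u|_J}-\delta_{v|_J}$ for
every $J$. If $J$ contains an active coordinate $s'$, then for each
$j\in J$ the chain
\[
J\supseteq\{s',j\}\subseteq\{s,s',j\}\supseteq\{s,j\}
\]
shows that $a_J$ and $b_J$ have the values $u_j$ and $v_j$ at $j$. If $J$
contains no active coordinate, then $\mu_J=0$, and
$0=\mu_{\{j\}}=\delta_{u_j}-\delta_{v_j}$ for each $j\in J$, so that
$u|_J=v|_J$. The claim is proved, and it gives $z=e(u)-e(v)$. Uniqueness
follows from Lemma~\ref{independent}.
\end{proof}

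We also need equations for $W$. For $|J|\le2K$, let $m_J\in\Phi_k$ be the
product of the coordinates in $J$, so that $m_\emptyset=1$. Each
$f\in\Phi_k$ has a unique expansion $f=\sum_Jc_{f,J}m_J$. Define a linear
map, computable in polynomial time, by
\[
\Lambda(z)=\Bigl(\ \sum_fz_f,\quad z_{m_\emptyset},\quad
\bigl(z_f-\sum_Jc_{f,J}z_{m_J}\bigr)_{f\in\Phi_k}\Bigr).
\]
This map vanishes on $W$; for the first entry, this is because all sets
$E(u)$ have the same size. Conversely, let $\Lambda(z)=0$. The monomials
are linearly independent, so some $\mu$ has $\mu(m_J)=z_{m_J}$ for all
$J$. This $\mu$ has total mass zero, and $\mu(f)=z_f$ for all $f$. The
kernel of $\Lambda$ is therefore $W$.

\begin{theorem}
\label{embedding}
Let $K\ge3$, and for each $k\ge2K$ let $\sqsubseteq_k$ be a partial order
on $\{0,1\}^k$. There is an antisymmetric $K$-cancellative ordering
$\preceq$ such that:
\begin{enumerate}
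\item $E(u)\preceq E(v)$ if and only if $u\sqsubseteq_kv$, for
$u,v\in\{0,1\}^k$;
\item $A\prec B$ whenever $A,B\subseteq\Phi_k$ and $|A|<|B|$.
\end{enumerate}
It is total if all $\sqsubseteq_k$ are linear. It is polynomial if
$u\sqsubseteq_kv$ is decidable in polynomial time.
\end{theorem}

\begin{proof}
We first work in one block. Call $z\in\{-1,0,1\}^{\Phi_k}$
\emph{positive} if either
\begin{itemize}
\item $\Lambda(z)\ne0$ and its first nonzero entry is positive, or
\item $z=e(v)-e(u)$ with $u\sqsubset_kv$, in which case $\Lambda(z)=0$.
\end{itemize}
Positive vectors have three properties.

(a) \emph{No nonempty combination $\sum_tc_tz_t$ of at most $K$ positive
vectors, with all $c_t>0$, is zero.} Suppose that one is. Each
$\Lambda(z_t)$ is zero or lexicographically positive, so all of them are
zero. Thus $z_t=e(v_t)-e(u_t)$ with $u_t\sqsubset_kv_t$. By
Lemma~\ref{independent}, $\sum_tc_t(\delta_{v_t}-\delta_{u_t})=0$. But a
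string that is maximal among the $v_t$ is none of the $u_t$, and has
positive mass in this sum.

(b) \emph{If $z_1,z_2$ are positive and $z=z_1+z_2$ has entries in
$\{-1,0,1\}$, then $z$ is positive.} This is clear if $\Lambda(z_1)$ or
$\Lambda(z_2)$ is nonzero. Otherwise $z_t=e(v_t)-e(u_t)$ with
$u_t\sqsubset_kv_t$. The vector $z$ is in $W$, and is nonzero by (a). By
Lemma~\ref{rigid}, $z=e(v)-e(u)$. At most $6\le2K$ strings are involved,
so Lemma~\ref{independent} gives
\[
\delta_{v_1}-\delta_{u_1}+\delta_{v_2}-\delta_{u_2}=\delta_v-\delta_u.
\]
Two terms on the left must cancel. Either $v_1=u_2$ and
$(u,v)=(u_1,v_2)$, or $v_2=u_1$ and $(u,v)=(u_2,v_1)$. In both cases
$u\sqsubset_kv$.

(c) \emph{If $\sqsubseteq_k$ is linear and $z\ne0$, then $z$ or $-z$ is
positive.} This is clear if $\Lambda(z)\ne0$, and follows from
Lemma~\ref{rigid} otherwise.

For arbitrary finite sets, let $A\preceq B$ if $A=B$, or if
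$\chi_B-\chi_A$ is positive on the last block in which it is nonzero. This
relation is meaningful, as it depends only on $\chi_B-\chi_A$.

For transitivity, let $A\preceq B\preceq C$ with $A\ne B\ne C$, and
consider the last block in which the three sets are not all equal. There,
each of $\chi_B-\chi_A$ and $\chi_C-\chi_B$ is zero or positive, and not
both are zero. Their sum is positive by (b). In the same way, applying (a)
in the last block where some difference is nonzero proves antisymmetry and
$K$-cancellation. The first entry of $\Lambda$ gives irredundancy and
item~2. Item~1 follows from the uniqueness in Lemma~\ref{rigid}, and
totality from (c). Finally, a comparison requires one evaluation of
$\Lambda$, at most one decoding by Lemma~\ref{rigid}, and at most one
comparison in $\sqsubseteq_k$.
\end{proof}

\section{The Horn Case}

For Horn theories we can tell exactly what total orderings are able to
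compute. The lower bound needs only the simplest theories of diagnosis. We
call an instance \emph{causal} if all its clauses have the form
$h\rightarrow m$, with $h\in H$ and $m\notin H$.

\begin{theorem}
\label{capture}
For every language $L$ and every $K\ge3$, the following are equivalent.
\begin{enumerate}
\item $L$ is in $\LP$.
\item $L$ reduces to relevance on causal instances, under some polynomial
total ordering that is $K$-cancellative.
\item $L$ reduces to relevance on Horn instances, under some polynomial
total ordering.
\end{enumerate}
The same holds for necessity.
\end{theorem}

\begin{proof}
Clearly, 2 implies 3.

\emph{3 implies 1.} It is enough to show that Horn relevance is in $\LP$.
Given an instance and a hypothesis $h$, consider the strings $b\chi_A$,
where $b$ is a bit and $A\subseteq H$. Call such a string \emph{valid} if
$A$ is an explanation and $b$ tells whether $h\in A$. Put the valid
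strings first, sorted by $\preceq$. Break ties in favor of $b=1$, and then
lexicographically. Put the other strings last, in lexicographic order, so
that the least string begins with $0$ if none is valid. This is a linear
order, decidable in polynomial time. Its least element begins with $1$ if
and only if $h$ is relevant. For necessity, break ties in favor of $b=0$.

\emph{1 implies 2.} Let $p$ and $<_x$ define $L$, where $p$ is increasing
and at least $2K$. For $k=n+p(n)$, write the strings of length $k$ as $xu$
with $|x|=n$. Let $\sqsubseteq_k$ compare them first by $x$,
lexicographically, and then by $<_x$. For all other $k$, use the
lexicographic order. Let $\preceq$ be given by Theorem~\ref{embedding}.

For an input $x$ of length $n$, let $k=n+p(n)$ and $H=\Phi_k$. Call a
triple $\tau=(f_1,f_2,f_3)$ of elements of $\Phi_k$, not necessarily
distinct, \emph{covering} if $f_1\vee f_2\vee f_3$ is identically true.
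For each covering triple, $T$ contains the three clauses
$f_j\rightarrow m_\tau$. For each literal $\lambda\in\Phi_k$, it contains
$\lambda\rightarrow m_\lambda$. The manifestations are all the $m_\tau$,
and the $m_\lambda$ for the $n$ literals stating that a string begins with
$x$. A set is thus an explanation if and only if it meets every covering
triple and contains these $n$ literals. In particular, each $E(xu)$ is an
explanation.

Every explanation $A$ meets each triple $(f,1-f,1-f)$, so
$|A|\ge|\Phi_k|/2$. Suppose that equality holds. Then $A$ contains exactly
one of $f$ and $1-f$ for each $f$, and its literals describe a string
$xu$. If $f,g\in A$ and $f\wedge g$ implies a function $f'\in\Phi_k$, then
$(1-f,1-g,f')$ is covering, and so $f'\in A$. By induction, $A$ contains
all nonempty conjunctions of at most $2K$ literals true on $xu$. Every
function in $E(xu)$ is implied by one of these. Hence $E(xu)\subseteq A$,
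and the two sets are equal because they have the same size.

The smallest explanations are therefore exactly the sets $E(xu)$. By
Theorem~\ref{embedding}, the only minimal explanation is $E(xu^*)$, where
$u^*$ is the least element of $<_x$. Let $h\in\Phi_k$ be the $(n+1)$-th
coordinate. It is relevant, and equivalently necessary, if and only if
$u^*$ begins with $1$, that is, if and only if $x\in L$.
\end{proof}

Combining the theorem with the results of~\cite{KP} quoted above, and with
padding, we obtain the following.

\begin{corollary}
Horn relevance is in $\Del2$ for all polynomial total orderings if and
only if $\LP\subseteq\Del2$. In that case
${\rm MA}\subseteq{\rm P}^{\rm NP}$, and some language in
${\rm E}^{\rm NP}$ requires circuits of size $\Omega(2^n/n)$.
\end{corollary}

To our knowledge, neither consequence has been proved. The corollary is
not evidence that the $\Del2$ bound is false: by Theorem~\ref{compile},
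the bound follows from standard derandomization assumptions~\cite{KvM}. It
shows that removing the preprocessing from Theorem~\ref{compile} requires
proving circuit lower bounds.

The situation changes if all cancellation laws are imposed at once. The
ordering is then given on $H$ by weights, even though only a procedure for
comparing sets is available. Suitable weights $w$ are the solutions of the
inequalities $w(A)\le w(B)$ for $A\preceq B$ and $w(A)+1\le w(B)$ for
$A\prec B$. An NP oracle finds a violated inequality, so the ellipsoid
method~\cite{GLS} finds a solution in polynomial time with this oracle.
Horn relevance is then in $\Del2$.

\section{Conclusions}

We have studied the complexity of abduction under polynomial meaningful
and irredundant orderings that are size-based or total. In the first
family, containment and cardinality are exceptions: every nonzero tame
radius makes relevance complete for $\Sig{i+1}$, the highest class
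possible for a polynomial ordering, and preprocessing does not help. In
the second family, the axioms leave room for arbitrary linear orders, and
Horn relevance captures $\LP$. After preprocessing, however, the upper
bounds for weights apply to all these orderings.

Some cases remain open. For total orderings and non-Horn theories we have
the bounds of Theorems~\ref{lower} and~\ref{compile}, but no exact
characterization. Also, invariance under renaming of the hypotheses is
weaker than being size-based. For example, one may let $A\prec B$ when
$|B|-|A|\ge2$, or when $|B|-|A|=1$ and $|A\setminus B|$ is even.
Theorem~\ref{classification} does not cover orderings of this kind.

\begin{thebibliography}{CDLS02}

\bibitem[Adl78]{Adl}
L.~Adleman. Two theorems on random polynomial time.
In \emph{Proc.\ FOCS}, 1978.

\bibitem[Ber82]{Ber}
S.~J. Berkowitz. On some relationships between monotone and non-monotone
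circuit complexity. Technical report, University of Toronto, 1982.

\bibitem[BGP00]{BGP}
M.~Bellare, O.~Goldreich, and E.~Petrank. Uniform generation of
NP-witnesses using an NP-oracle.
\emph{Information and Computation}, 163, 2000.

\bibitem[Cai07]{Cai}
J.-Y. Cai. ${\rm S}^p_2\subseteq{\rm ZPP}^{\rm NP}$.
\emph{Journal of Computer and System Sciences}, 73, 2007.

\bibitem[CDLS02]{CDLS}
M.~Cadoli, F.~M. Donini, P.~Liberatore, and M.~Schaerf. Preprocessing of
intractable problems. \emph{Information and Computation}, 176, 2002.

\bibitem[DW10]{DW}
V.~G. Deineko and G.~J. Woeginger. Pinpointing the complexity of the
interval min-max regret knapsack problem.
\emph{Discrete Optimization}, 7, 2010.

\bibitem[EG95]{EG}
T.~Eiter and G.~Gottlob. The complexity of logic-based abduction.
\emph{Journal of the ACM}, 42, 1995.

\bibitem[GLS88]{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
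Springer, 1988.

\bibitem[HV25]{HV}
E.~A. Hirsch and I.~Volkovich. Upper and lower bounds for the linear
ordering principle. arXiv:2503.19188, 2025.

\bibitem[KP24]{KP}
O.~Korten and T.~Pitassi. Strong vs.\ weak range avoidance and the linear
ordering principle. In \emph{Proc.\ FOCS}, 2024.

\bibitem[KPS59]{KPS}
C.~H. Kraft, J.~W. Pratt, and A.~Seidenberg. Intuitive probability on
finite sets. \emph{Annals of Mathematical Statistics}, 30, 1959.

\bibitem[Kre88]{Kre}
M.~W. Krentel. The complexity of optimization problems.
\emph{Journal of Computer and System Sciences}, 36, 1988.

\bibitem[KvM02]{KvM}
A.~Klivans and D.~van Melkebeek. Graph nonisomorphism has subexponential
size proofs unless the polynomial-time hierarchy collapses.
\emph{SIAM Journal on Computing}, 31, 2002.

\bibitem[LS02]{LS}
P.~Liberatore and M.~Schaerf. Compilability of abduction.
arXiv:cs/0210007, 2002.

\bibitem[Mac98]{Mac}
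D.~Maclagan. Boolean term orders and the root system $B_n$.
arXiv:math/9809134, 1998.

\bibitem[SA90]{SA}
H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the
continuous and convex hull representations for zero-one programming
problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 1990.

\bibitem[Sco64]{Sco}
D.~Scott. Measurement structures and linear inequalities.
\emph{Journal of Mathematical Psychology}, 1, 1964.

\end{thebibliography}

\end{document}
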